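\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\symm}{\mathbf{S}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\ball}{\mathcal{B}}
\DeclareMathOperator{\Card}{\mathbf{Card}}
\DeclareMathOperator{\Env}{\mathbf{Env}}
\DeclareMathOperator{\Tr}{\mathbf{Tr}}
\DeclareMathOperator{\Ex}{\mathbf{E}}
\DeclareMathOperator{\sign}{sign}

\title{The convex envelope of cardinality under eigenvalue bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse covariance selection penalizes the number of nonzero coefficients of an $n\times n$ symmetric matrix whose eigenvalues lie between two positive bounds. We ask for the largest convex lower bound on this number over that set of matrices. When the eigenvalues stay at relative distance $\delta$ from the bounds, we show that an explicit second-order cone penalty matches this envelope within a factor $4/\delta^2+10$ in every dimension, while the $\ell_1$ norm can miss it by a factor of order $\sqrt n$. The factor tends to $4/\delta^2$ when the penalty is large compared with $n$. For this penalty, the constant $4$ is optimal as $\delta\to1$ and the exponent $2$ is optimal as $\delta\to0$. When eigenvalues may touch the bounds, approximating the envelope within any constant is NP-hard. The upper bound comes from an unbiased sparsification method with no logarithmic loss and an optimal leading constant.
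\end{abstract}

\section{Introduction}
We study the tightest convex relaxation of the sparsity penalty in covariance selection \cite{Dem}. Given a sample covariance matrix $\Sigma$, d'Aspremont, Banerjee and El Ghaoui \cite{ABE} consider the problem
\begin{equation}\label{eq:problem}
\begin{array}{ll}
\mbox{maximize} & \log\det X-\langle\Sigma,X\rangle-\rho\Card(X)\\
\mbox{subject to} & \alpha\id\preceq X\preceq\beta\id,
\end{array}
\end{equation}
where $X\in\symm_n$, the function $\Card$ counts nonzero coefficients and $0<\alpha<\beta<\infty$. They replace $\Card$ by the $\ell_1$ norm, which is its convex envelope on the hypercube. The feasible set of (\ref{eq:problem}) is however a ball for the spectral norm, which is much smaller than the hypercube around it. What is the convex envelope $\Env$ of $\Card$ on this set?

To state the answer, we write $\|\cdot\|$ for the spectral norm and set
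\[
Y=\frac{2X-(\alpha+\beta)\id}{\beta-\alpha},
\]
so that $Y$ ranges over $\ball=\{Y\in\symm_n:\|Y\|\le1\}$. We then define
\begin{equation}\label{eq:gamma}
\Gamma(Y)=\min\Big\{\sum_{i\ne j}z_{ij}~:~z_{ij}=z_{ji}\ge0,\quad\sum_{j\ne i}\frac{Y_{ij}^2}{z_{ij}}\le1,\quad i=1,\ldots,n\Big\},
\end{equation}
with $0/0=0$. This is a second-order cone program. Its value lies between $\sum_ir_i^2$ and $2\sum_ir_i^2$, where $r_i=\sum_{j\ne i}|Y_{ij}|$.

\begin{theorem}\label{th:main}
Let $Y\in\ball$ and $0<\delta\le1$, and suppose that at most $k$ eigenvalues of $Y$ lie outside $[-1+\delta,1-\delta]$. Then
\[
n+\Gamma(Y)\ \le\ \Env(X)\ \le\ n+\Big(\frac2\delta\sqrt{\Gamma(Y)}+\sqrt{(9+2k)n}\Big)^2.
\]
In particular, $\Env(X)\le(4/\delta^2+10+2k)\,(n+\Gamma(Y))$.
\end{theorem}

Away from the boundary, the envelope is thus \emph{quadratic} in the $\ell_1$ norms of the rows, up to constant factors. The next result shows what cannot be improved.

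\begin{theorem}\label{th:tight}
\begin{enumerate}\itemsep0ex
\item[(a)] Consider a sequence of matrices with $\|Y\|\to0$ and $r_1=\cdots=r_n\to\infty$. If the girth of the graph of nonzero off-diagonal coefficients tends to infinity, then $\Env(X)=(4+o(1))(n+\Gamma(Y))$. Without the girth condition, there are such sequences with $\Env(X)=n+\Gamma(Y)$.
\item[(b)] There is a constant $c_0>0$ such that, for arbitrarily small $\delta$, some $Y$ with $\|Y\|=1-\delta$ satisfies $\Env(X)\ge c_0\,\delta^{-2}(n+\Gamma(Y))$.
\item[(c)] Given a rational $Y\in\ball$, it is NP-hard to approximate $\Env(X)$ within any constant factor.
\end{enumerate}
\end{theorem}

We also show that the best $\ell_1$ bound is exact precisely on a signed version of the matching polytope. These results concern the envelope of the penalty. They do not give an approximation ratio for the full objective of (\ref{eq:problem}), or a statistical guarantee.

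In \cite{FHB}, the envelope of the rank on the spectral ball is shown to be the nuclear norm, and \cite{AFS} convexify sparsity on the Euclidean ball. We know of no corresponding result for cardinality on the spectral ball. Program (\ref{eq:gamma}) is the perspective relaxation \cite{FG} of the bounds on the row norms, and $\sum_ir_i^2$ is the exclusive lasso penalty of \cite{ZJH}. The lower bound in Theorem \ref{th:main} is an easy use of these ideas.

The upper bound requires writing $Y$ as an average of sparse matrices that \emph{all} lie in $\ball$. This is a strong form of entrywise sparsification \cite{AM}, where sampling by row $\ell_1$ norms goes back to \cite{AKL}. The closest result is \cite{BKKS}, whose sparsity bound carries a factor $\log n$. Independent sampling in general has an error that grows with the dimension (see \cite{BvH}). Interlacing polynomials avoid this loss, with the sharp constant for signings of bipartite graphs \cite{MSS} and a larger constant in general \cite{KLS}, but those theorems produce a single outcome. In contrast, we obtain a distribution with the exact mean, a two-sided bound that always holds, and the sharp leading constant, at the price of $O(n)$ coefficients left unrounded.

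Section \ref{s:setup} discusses the two lower bounds on the envelope. Section \ref{s:algo} describes the rounding algorithm and proves Theorem \ref{th:main}. Section \ref{s:examples} builds the examples behind Theorem \ref{th:tight}.

\section{Problem setup}\label{s:setup}
\subsection{Convex envelope}
A feasible $X$ has a positive diagonal, so $\Card(X)=n+c(Y)$, where $c(Y)$ is the number of ordered pairs $i\ne j$ with $Y_{ij}\ne0$. Hence $\Env(X)=n+\hat c(Y)$, where $\hat c$ is the convex envelope of $c$ on $\ball$. We call \emph{decomposition} of $Y$ a random matrix $Y'\in\ball$ with finitely many values and mean $Y$. By \cite[\S17]{Roc},
\begin{equation}\label{eq:env}
\hat c(Y)=\min\{\Ex c(Y')~:~Y'\mbox{ is a decomposition of }Y\}.
\end{equation}
The minimum is attained because $\ball$ is compact, $c$ is lower semicontinuous, and Carath\'eodory's theorem bounds the number of values needed.

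Let $\|Y\|_1=\sum_ir_i$. Coefficients of matrices in $\ball$ are at most one in magnitude, so $\|Y\|_1\le\hat c(Y)$. This is at least as strong as the hypercube bound, since $\sum_{i,j}|X_{ij}|/\beta\le n+\|Y\|_1$.

\begin{proposition}
For $Y\in\ball$, we have $\hat c(Y)=\|Y\|_1$ if and only if $|Y_{ii}|+r_i\le1$ for all $i$ and $\sum_{i,j\in S,\,i\ne j}|Y_{ij}|\le|S|-1$ for all sets $S$ of odd size.
\end{proposition}
\begin{proof}
Suppose equality holds and let $Y'$ be optimal in (\ref{eq:env}). For $i\ne j$, the probability that $Y'_{ij}\ne0$ is then $|Y_{ij}|$, which forces $Y'_{ij}\in\{0,\sign Y_{ij}\}$. Rows of $Y'$ have Euclidean norm at most one, so each has at most one nonzero coefficient. Thus $Y'$ satisfies both families of inequalities, and so does $Y$ by convexity.

Conversely, by Edmonds' description of the matching polytope \cite{Edm}, the inequalities provide a random matching that contains each pair $\{i,j\}$ with probability $|Y_{ij}|$. Set $Y'_{ij}=\sign Y_{ij}$ on the matching, $Y'_{ii}=Y_{ii}/(1-r_i)$ at unmatched vertices, and zero elsewhere. This decomposition has $\Ex c(Y')=\|Y\|_1$.
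\end{proof}

\subsection{Conic relaxation, duality}
The function $\Gamma$ is convex, because $y^2/z$ is jointly convex. For $Y\in\ball$, the indicator of the off-diagonal support of $Y$ is feasible in (\ref{eq:gamma}), so $\Gamma\le c$ on $\ball$. Therefore
\begin{equation}\label{eq:lower}
\Gamma(Y)\le\hat c(Y),
\end{equation}
which is the lower bound in Theorem \ref{th:main}. By the Cauchy--Schwarz inequality, any feasible $z$ has $\sum_jz_{ij}\ge r_i^2$. The choice $z_{ij}=|Y_{ij}|\max(r_i,r_j)$ is feasible, and we get
\begin{equation}\label{eq:rows}
\sum_ir_i^2\ \le\ \Gamma(Y)\ \le\ \sum_{i\ne j}|Y_{ij}|\max(r_i,r_j)\ \le\ 2\sum_ir_i^2.
\end{equation}
In particular $\Gamma(Y)=nr^2$ when all the $r_i$ equal $r$. For example, let $Y$ be a symmetric Hadamard matrix divided by $2\sqrt n$. Then $\|Y\|=1/2$, $\Gamma(Y)=(n-1)^2/4$ and $\|Y\|_1\le n^{3/2}/2$, so the $\ell_1$ bound is off by a factor of order $\sqrt n$.

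Program (\ref{eq:gamma}) is strictly feasible, and minimizing its Lagrangian in $z$ gives
\[
\Gamma(Y)=\max_{\lambda\ge0}\ \sum_{i\ne j}\sqrt{2(\lambda_i+\lambda_j)}\,|Y_{ij}|-\sum_i\lambda_i .
\]
Replacing $\Card(X)$ by $n+\Gamma(Y)$ in (\ref{eq:problem}) thus gives a convex relaxation that keeps the robust interpretation of \cite{ABE}. An adversary pays for a noise level $\lambda_i$ on each variable, and may then perturb $\Sigma_{ij}$ by an amount proportional to $\sqrt{\lambda_i+\lambda_j}$.

\section{Algorithm}\label{s:algo}
We first show how to move most coefficients of a matrix to the endpoints of given intervals, with no bias and a small spectral error. We then choose the intervals so that one endpoint cancels the coefficient.

\subsection{Unbiased rounding}
For $i\ne j$, let $a_{ij}=a_{ji}\ge0$ and $b_{ij}=b_{ji}\ge0$. Let $\mathcal{C}$ be the set of $W\in\symm_n$ with zero diagonal and $-a_{ij}\le W_{ij}\le b_{ij}$. A pair $\{i,j\}$ is \emph{free} in $W$ if both inequalities are strict. Note that $a_{ij}b_{ij}$ is the variance of a centered variable with values $-a_{ij}$ and $b_{ij}$.

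\begin{theorem}\label{th:round}
Let $\sigma>0$ satisfy $\sum_{j\ne i}a_{ij}b_{ij}\le\sigma^2$ for all $i$. Let $\theta>1$, and let $\mathcal{L}$ be a subspace of $\symm_n$ defined by $\ell$ linear equations. There is a random matrix $W\in\mathcal{C}\cap\mathcal{L}$, with finitely many values and mean zero, that always satisfies $\|W\|\le2\sigma\sqrt\theta$ and has at most $(9n/2+\ell)\,\theta/(\theta-1)$ free pairs.
\end{theorem}

The matrix $W$ is the endpoint of a random walk guided by a potential. The design follows the barrier method of \cite{BSS} and the discrepancy walks of \cite{RR,LWZ}. Including the remaining variance in a potential is also a known device, used in \cite{BLV} for vectors and, through free probability, in \cite{WLZ} for matrices. Our diagonal correction is modeled on Lehner's formula \cite{Leh}. The step that gives the constant $2$ is inequality (\ref{eq:xi}) below.

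\paragraph{Potential.}
We rescale so that $\sigma^2\theta=1$. For $W\in\mathcal{C}$, let $D(W)\succeq0$ be the diagonal matrix with coefficients
\[
D(W)_{ii}=\theta\sum_{j\ne i}(a_{ij}+W_{ij})(b_{ij}-W_{ij}),
\]
and set $M_\pm=2\id-D(W)\mp W$. When both matrices are positive definite, let $G_\pm=M_\pm^{-1}$ and
\[
\Phi(W)=\frac1\mu\log\sum_{\pm}\sum_{i=1}^n\exp\big(\mu\,(G_\pm)_{ii}\big),\qquad\mu=2n^2\log(2n).
\]
The walk maintains the conditions
\begin{equation}\label{eq:inv}
W\in\mathcal{C}\cap\mathcal{L},\qquad M_\pm\succ0,\qquad\Phi(W)\le1+n^{-2}.
\end{equation}
The first two imply $\|W\|\le2$, which is the bound we want. The third implies $(G_\pm)_{ii}\le1+n^{-2}$. Since $D(0)\preceq\id$, the conditions hold at $W=0$, with $\Phi(0)\le1+n^{-2}/2$.

\paragraph{Random walk.}
Start from $W=0$, with a step size $\tau>0$ fixed below. While the number $m$ of free pairs exceeds $(9n/2+\ell)\theta/(\theta-1)$, repeat the following steps.
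\begin{enumerate}\itemsep0ex
\item Find $H\in\mathcal{L}$ supported on the free pairs, with $\|H\|_F=1$ and $\langle H,W\rangle=0$, such that $f(t)=\Phi(W+tH)$ has $f'(0)=0$ and $f''(0)\le0$.
\item Let $t_+$ and $t_-$ be the largest numbers in $(0,\tau]$ with $W\pm t_\pm H\in\mathcal{C}$. Move to $W+t_+H$ with probability $t_-/(t_++t_-)$, and to $W-t_-H$ otherwise.
\end{enumerate}
Each move has mean zero. To prove Theorem \ref{th:round}, we show that the direction in step 1 exists, that step 2 preserves (\ref{eq:inv}), and that the number of iterations is bounded.

\paragraph{Step 1.}
Along the line $W+tH$, the matrix $M_\pm$ becomes
\begin{equation}\label{eq:line}
M_\pm-tK_\pm+t^2\theta\Delta .
\end{equation}
Here $\Delta$ is diagonal with $\Delta_{ii}=\sum_jH_{ij}^2$, and $K_\pm$ is the sum of $\pm H$ and of the diagonal matrix with coefficients $\theta\sum_{j\ne i}(b_{ij}-a_{ij}-2W_{ij})H_{ij}$. In particular $K_\pm$ is linear in $H$. Dropping the subscript, the inverse of (\ref{eq:line}) is
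\[
G+t\,GKG+t^2(GKGKG-\theta\,G\Delta G)+O(t^3).
\]
Let $\Omega_\pm$ be the diagonal matrix of the partial derivatives of $\Phi$ with respect to the numbers $(G_\pm)_{ii}$. These derivatives are positive, so $P_\pm=G_\pm\Omega_\pm G_\pm\succ0$. We restrict $H$ to the subspace $\mathcal{H}$ of matrices supported on the free pairs that satisfy $H\in\mathcal{L}$, $\langle H,W\rangle=0$ and
\begin{equation}\label{eq:constraints}
(G_\pm K_\pm G_\pm)_{ii}=0,\qquad(P_\pm K_\pm G_\pm)_{ii}=0,\qquad i=1,\ldots,n.
\end{equation}
Its dimension is at least $m-N$, where $N=4n+\ell+1$.

For a pair $e=\{i,j\}$, let $w_e=\sum_\pm\big((P_\pm)_{ii}+(P_\pm)_{jj}\big)>0$. By the first family of equations in (\ref{eq:constraints}), every $(G_\pm)_{ii}$ has zero derivative at $t=0$. Hence, for $H\in\mathcal{H}$, we have $f'(0)=0$ and
\begin{equation}\label{eq:second}
\tfrac12f''(0)=\sum_\pm\big\|P_\pm^{1/2}K_\pm G_\pm^{1/2}\big\|_F^2-\theta\sum_ew_eH_e^2 .
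\end{equation}

Fix a sign, and let $x_i$ and $y_i$ be the columns of $P^{1/2}$ and $G^{1/2}$, so that $P^{1/2}KG^{1/2}=\sum_{i,j}K_{ij}x_iy_j^T$. The second family in (\ref{eq:constraints}) says that this matrix is orthogonal to every $x_iy_i^T$. It is therefore unchanged by projection on the orthogonal complement of these $n$ matrices. The projection removes the terms $i=j$, and we get
\[
P^{1/2}KG^{1/2}=\pm\sum_eH_e\,\xi_e,
\]
where $\xi_e$ is the projection of $x_iy_j^T+x_jy_i^T$. Let $x'$ and $y'$ be the components of $x_j$ and $y_j$ orthogonal to $x_i$ and $y_i$ respectively. Up to a multiple of $x_iy_i^T$, the matrix $x_iy_j^T+x_jy_i^T$ equals $x_iy'^T+x'y_i^T$, whose two terms are orthogonal. Hence
\begin{equation}\label{eq:xi}
\|\xi_e\|_F^2\le P_{ii}G_{jj}+P_{jj}G_{ii}\le(1+n^{-2})(P_{ii}+P_{jj}).
\end{equation}
Without the projection there would be a further term $2P_{ij}G_{ij}$, which can be as large as the other two together.

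Now consider the positive semidefinite form $Q(H)=\sum_\pm\|\sum_eH_e\xi_{\pm,e}\|_F^2$ on all $m$ free coordinates. In the variables $\sqrt{w_e}H_e$, its trace is at most $(1+n^{-2})m$ by (\ref{eq:xi}). The trace of its restriction to $\mathcal{H}$ is no larger. Since $9n/2<m\le n(n-1)/2$, we have $n>10$, hence $N\le9n/2+\ell-1$. The loop condition then gives
\[
\theta(m-N)\ge\theta(m-9n/2-\ell)+1>m+1\ge(1+n^{-2})m .
\]
The smallest eigenvalue of the restriction is thus at most $\theta$. A corresponding eigenvector satisfies $Q(H)\le\theta\sum_ew_eH_e^2$, so $f''(0)\le0$ by (\ref{eq:second}).

\paragraph{Step 2.}
Let $L=\max(a_{ij}+b_{ij})$. We have $\|K_\pm\|\le1+\theta L\sqrt n$, and (\ref{eq:inv}) gives $\|G_\pm\|\le\Tr G_\pm\le2n$. For $|t|\le t_0:=1/(4n(1+\theta L\sqrt n))$, the matrices (\ref{eq:line}) are therefore bounded below by $\id/(4n)$. By the chain rule, $|f'''|\le C$ on this interval, where $C$ is bounded by a polynomial in $n$, $\theta$ and $L$ and does not depend on $W$ or $H$. We set $\tau=\min\{t_0,1/(8Cn^3)\}$.

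After a move of length $t\le\tau$, the first two conditions in (\ref{eq:inv}) still hold, so $\|W\|_F^2\le4n$. The move increases $\Phi$ by at most $C\tau t^2$. It increases $\|W\|_F^2$ by exactly $t^2$, because $\langle H,W\rangle=0$. Summing over all moves so far, we obtain
\[
\Phi(W)\le\Phi(0)+C\tau\|W\|_F^2\le1+n^{-2}/2+4nC\tau\le1+n^{-2},
\]
which is the third condition.

\paragraph{Number of iterations.}
Each move either has length $\tau$ or brings a free coefficient to an endpoint, where it stays. The walk thus stops after at most $4n/\tau^2+n^2/2$ moves, and this completes the proof of Theorem \ref{th:round}. In the original scale, this number is polynomial in $n$, $\theta$ and $L/\sigma$. Each move solves one eigenvalue problem in fewer than $n^2$ variables, which we assume is done exactly.

\subsection{Sparsification}
For $Y\in\symm_n$ and $\eta>0$, define
\[
s=\min\Big\{\sum_{i\ne j}z_{ij}~:~z_{ij}=z_{ji}\in[0,1],\quad\sum_{j\ne i}Y_{ij}^2\Big(\frac1{z_{ij}}-1\Big)\le\eta^2,\quad i=1,\ldots,n\Big\},
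\]
where terms with $Y_{ij}=0$ are omitted from the constraints. If $z$ is feasible in (\ref{eq:gamma}), then $\min(1,z_{ij}/\eta^2)$ is feasible here, so $s\le\Gamma(Y)/\eta^2$.

\begin{corollary}\label{co:sparse}
Every random $Y'\in\symm_n$ with $\Ex Y'=Y$ and $\|Y'-Y\|\le\eta$ satisfies $\Ex c(Y')\ge s$. For any $U\in\reals^{n\times k}$, there is such a matrix, with finitely many values, for which $(Y'-Y)U=0$ and
\[
\Ex c(Y')\le\big(2\sqrt s+\sqrt{(9+2k)n}\big)^2 .
\]
\end{corollary}
\begin{proof}
For the first claim, let $z_{ij}$ be the probability that $Y'_{ij}\ne0$. By the Cauchy--Schwarz inequality, the variance of $Y'_{ij}$ is at least $Y_{ij}^2(1/z_{ij}-1)$. The variances in a row sum to at most $\eta^2$, so $z$ is feasible.

For the second claim, we may assume that $Y$ is not diagonal, so $s>0$. Let $z$ be optimal and $\theta>1$. When $Y_{ij}\ne0$, define $p_{ij}\in(0,1]$ by
\[
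\frac1{p_{ij}}-1=\frac1{4\theta}\Big(\frac1{z_{ij}}-1\Big),
\]
which gives $p_{ij}\le4\theta z_{ij}$. Let $[-a_{ij},b_{ij}]$ be the interval with endpoints $-Y_{ij}$ and $Y_{ij}/p_{ij}-Y_{ij}$. When $Y_{ij}=0$, let $a_{ij}=b_{ij}=0$. Then $\sum_ja_{ij}b_{ij}\le\eta^2/(4\theta)$. We apply Theorem \ref{th:round} with the $\ell=kn$ equations $WU=0$, and set $Y'=Y+W$, so that $\|Y'-Y\|\le\eta$.

The variable $p_{ij}Y'_{ij}/Y_{ij}$ lies in $[0,1]$ and has mean $p_{ij}$, so it equals one with probability at most $p_{ij}$. Otherwise $Y'_{ij}=0$ or the pair is free. Hence
\[
\Ex c(Y')\le4\theta s+(9+2k)n\,\frac\theta{\theta-1},
\]
and the choice $\theta=1+\sqrt{(9+2k)n/(4s)}$ gives the result.
\end{proof}

With $k=0$ and $s/n\to\infty$, the method is thus within a factor $4+o(1)$ of the best unbiased sparsifier of the given matrix. To compare with \cite{BKKS}, let $\eta=\epsilon\|Y\|$, and let $\nu$ be the largest squared ratio between the $\ell_1$ and $\ell_2$ norms of a row. By (\ref{eq:rows}), we keep $O(n+\epsilon^{-2}\nu\|Y\|_F^2/\|Y\|^2)$ coefficients on average. The bound in \cite[Theorem 1.2]{BKKS} contains the second term multiplied by $\log n$, so we gain this factor whenever that term is at least $n$.

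\paragraph{Proof of Theorem \ref{th:main}.}
The lower bound is (\ref{eq:lower}). For the upper bound, apply Corollary \ref{co:sparse} with $\eta=\delta$, taking as columns of $U$ the eigenvectors of $Y$ with eigenvalues outside $[-1+\delta,1-\delta]$. The range of $U$ and its orthogonal complement are invariant under $Y'$. On the first, $Y'$ agrees with $Y$. On the second, its norm is at most $(1-\delta)+\delta$. So $Y'$ is a decomposition of $Y$, and we conclude with (\ref{eq:env}) and $s\le\Gamma(Y)/\delta^2$. The last claim of the theorem follows from the Cauchy--Schwarz inequality.\qed

\section{Extremal examples}\label{s:examples}
We prove the three parts of Theorem \ref{th:tight} in turn, moving from the center of $\ball$ to its boundary. We use two known facts. For every $d\ge2$ there are $d$-regular bipartite graphs of arbitrarily large girth (take double covers of the graphs in \cite{ES}). Every $d$-regular bipartite graph has a signed adjacency matrix of norm at most $2\sqrt{d-1}$ \cite{MSS}.

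\subsection{Near the center}
The lower bound rests on an inequality of Alon--Boppana type. As in \cite{Hoo,CST}, we build test vectors from nonbacktracking walks. The additional difficulty is that a decomposition may use coefficients outside the support of $Y$, and these can create short cycles.

\begin{lemma}\label{le:girth}
Let $T\ge1$ be an integer and let $\mathcal{G}$ be a graph on $\{1,\ldots,n\}$ of girth greater than $4T$. Every $Z\in\ball$, whatever its support, satisfies
\[
\sum_{(i,j):\,\{i,j\}\in\mathcal{G}}|Z_{ij}|\le\Big(\frac12+\frac{40}T\Big)\sqrt{n\,c(Z)}+T^6n .
\]
\end{lemma}
\begin{proof}
Let $d_i$ be the number of nonzero off-diagonal coefficients in row $i$, and let $\kappa=\sqrt{c(Z)/n}$. Rows have Euclidean norm at most one, so $\|Z\|_1\le\sum_i\sqrt{d_i}\le n\kappa$. We may therefore assume $\kappa\ge1$.

\emph{Truncation.} Let $\mathcal{F}$ consist of the edges of $\mathcal{G}$ with $0<|Z_{ij}|\le T^{-6}$ and $d_i,d_j\le\kappa^2T^4$. Coefficients larger than $T^{-6}$ contribute at most $T^6n$ to the sum. Rows and columns with $d_i>\kappa^2T^4$ contribute at most $2\sum_id_i/(\kappa T^2)=2n\kappa/T^2$. Let $g_{ij}=|Z_{ij}|$ on $\mathcal{F}$ and $g_{ij}=0$ elsewhere. Let $g_i=\sum_jg_{ij}$ and $A=\sum_ig_i\le n\kappa$. It remains to prove that $A\le(1/2+38/T)n\kappa$.

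\emph{Test vectors.} Set $\pi_i=g_i+\kappa/T^2$ and $p_{ij}=g_{ij}/\pi_i$. Then
\[
\pi_i\le2\kappa T^2,\qquad\sum_i\pi_i\le2n\kappa,\qquad p_{ij}\le\frac1{\kappa T^4},\qquad\sum_i\pi_ip_{ij}\le\pi_j .
\]
The ball of radius $T$ around a vertex $o$ in $\mathcal{F}$ is a tree. If $o=u_0,\ldots,u_t=u$ is a path in this tree, let
\[
\phi_o(u)=\sqrt{\pi_o}\,\prod_{l<t}\sign(Z_{u_lu_{l+1}})\sqrt{p_{u_lu_{l+1}}},
\]
and let $\phi_o=0$ outside the ball. Let $m_t(u)$ be the sum of $\phi_o(u)^2$ over the roots $o$ at distance $t$ from $u$. The last inequality above gives $m_t(u)\le\pi_u$.

If $u$ has depth $t<T$, the sum of $\phi_o^2$ over its children is at least
\[
\phi_o(u)^2\Big(1-\frac{\kappa}{T^2\pi_u}-\frac1{\kappa T^4}\Big).
\]
So $\sum_um_t(u)$ drops by at most $3n\kappa/T^2$ per level, and
\begin{equation}\label{eq:mass}
\sum_u\big(\pi_u-m_t(u)\big)\le3n\kappa/T,\qquad0\le t\le T.
\end{equation}
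Split $\phi_o$ into its parts $\phi_o^{0}$ and $\phi_o^{1}$ at even and odd depth. Since $\|Z\|\le1$,
\begin{equation}\label{eq:test}
\sum_o(\phi_o^0)^TZ\phi_o^1\le\frac12\sum_o\|\phi_o\|_2^2\le\frac{T+1}2\sum_u\pi_u\le\frac{TA}2+2n\kappa .
\end{equation}

\emph{Edges of $\mathcal{F}$.} Let $h_u=\sum_vg_{uv}\sqrt{p_{uv}}$, which is at most one by the Cauchy--Schwarz inequality. A vertex $u$ and a child $v$ contribute $\phi_o(u)^2g_{uv}\sqrt{p_{uv}}$ to the left side of (\ref{eq:test}). The term of $h_u$ that corresponds to the parent of $u$ is at most $T^{-6}$. By (\ref{eq:mass}), the edges of $\mathcal{F}$ contribute at least
\[
\sum_{t<T}\sum_um_t(u)\,(h_u-T^{-6})\ge T\sum_u\pi_uh_u-5n\kappa .
\]

\emph{Other pairs.} Let $u\ne v$ be nonadjacent in $\mathcal{F}$ and lie in a common ball. They are joined by a path of length between $2$ and $2T$. By the girth assumption this path is unique, so it does not depend on the root $o$. The paths from $o$ to $u$ and to $v$ separate at a vertex $w$ of this path, and $|\phi_o(u)\phi_o(v)|$ is $\phi_o(w)^2$ times at least two factors $\sqrt{p_{ij}}$. Moreover $\sum_o\phi_o(w)^2\le(T+1)\pi_w$. Summing over $w$ gives
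\[
\sum_o|\phi_o(u)\phi_o(v)|\le(2T+1)(T+1)\,\frac{2\kappa T^2}{\kappa T^4}\le12 .
\]
These pairs thus contribute at most $12\|Z\|_1\le12n\kappa$ in magnitude.

\emph{Conclusion.} We have shown that $\sum_u\pi_uh_u\le A/2+19n\kappa/T$. By H\"older's inequality, $\pi_uh_u\ge g_u^{1/2}\sum_vg_{uv}^{3/2}\ge g_u^2/\sqrt{d_u}$ when $d_u>0$. Hence $\sum_u\pi_uh_u\ge A^2/\sum_u\sqrt{d_u}\ge A^2/(n\kappa)$. The number $x=A/(n\kappa)$ therefore satisfies $x^2\le x/2+19/T$, which gives $x\le1/2+38/T$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:tight}(a).}
Let $r$ be the common value of the $r_i$, so $\Gamma(Y)=nr^2$. Theorem \ref{th:main} gives $\Env(X)\le(4+o(1))nr^2$. Suppose the girth exceeds $4T$, and apply Lemma \ref{le:girth} to an optimal decomposition of $Y$. By Jensen's inequality,
\[
nr\le\Big(\frac12+\frac{40}T\Big)\sqrt{n\,\hat c(Y)}+T^6n .
\]
Letting $r\to\infty$ and then $T\to\infty$ gives $\hat c(Y)\ge(4-o(1))nr^2$.

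For examples, let $S_d$ be a signed adjacency matrix, of norm at most $2\sqrt d$, of a $d$-regular bipartite graph of girth greater than $d$. Let $q\ge4$ be a power of two and let $H_q$ be a symmetric Hadamard matrix. The matrices
\[
Y_1=q^{-3/2}S_{q^2}\qquad\mbox{and}\qquad Y_2=q^{-3/2}H_q\otimes S_q
\]
have norm at most $2/\sqrt q$ and $r=\sqrt q$. The first satisfies the girth condition. By K\H{o}nig's theorem, $S_q$ is a sum of $q$ signed perfect matchings $M$. So $Y_2$ is the average of the matrices $q^{-1/2}H_q\otimes M$, which have norm one and $nq$ nonzero coefficients. Hence $\hat c(Y_2)=nq=\Gamma(Y_2)$.\qed

\medskip
Every row of $Y_1$ and of $Y_2$ has $q^2$ nonzero coefficients of magnitude $q^{-3/2}$, and taking disjoint copies makes the two dimensions equal. No penalty that depends only on the sorted magnitudes in each row can therefore achieve a factor below $4$. The first example also shows that the constant $2$ in Corollary \ref{co:sparse} is optimal, since a smaller one would carry over to Theorem \ref{th:main}.

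\subsection{Near the boundary}
The next example is close to a reflection whose rows have bounded $\ell_1$ norm. It has about $\delta^{-2}$ tiny coefficients per row, and a decomposition must keep a fixed fraction of them. We write $\|\cdot\|_*$ for the nuclear norm.

\paragraph{Proof of Theorem \ref{th:tight}(b).}
Let $d\ge25$ and $\delta=1/(20000\,d)$. Let $A\in\reals^{m\times m}$ be the biadjacency matrix of a $d$-regular bipartite graph of girth greater than $4d$. With $n=2m$, set
\[
B=\frac A{2d},\qquad R=(\id~~B),\qquad\Pi=R^T(\id+BB^T)^{-1}R,\qquad Y=(1-\delta)(2\Pi-\id).
\]
The matrix $\Pi$ is an orthogonal projection of rank $m$, so $\|Y\|=1-\delta$. The rows of its three factors have $\ell_1$ norm at most $1$, $4/3$ and $3/2$, the second by a Neumann series. Hence $r_i\le4$, and $\Gamma(Y)\le16n$ by (\ref{eq:rows}). The lower right block of $\Pi$ is $\Pi_{22}=B^TB(\id+B^TB)^{-1}$. As the graph has no cycle of length four,
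\begin{equation}\label{eq:block}
\Tr\Pi_{22}\le\Tr B^TB=\frac m{4d},\qquad\|B^TB-\Pi_{22}\|_*\le\Tr(B^TB)^2\le\frac m{8d^2}.
\end{equation}

Let $Y'$ be a decomposition of $Y$ and let $Z=(\id+Y')/2$, so that $0\preceq Z\preceq\id$. With $\Pi^\perp=\id-\Pi$, the variable $\omega=\Tr\Pi^\perp Z+\Tr\Pi(\id-Z)$ is nonnegative and has mean $\delta m$. With probability at least $1/2$, we thus have $\omega\le2\delta m=10^{-4}m/d$. Fix such an outcome. Since $Z^2\preceq Z$, we have $\|Z-\Pi\|_F^2\le\omega$. We take the lower right block in the identity
\[
Z-\Pi=\Pi^\perp Z\Pi^\perp+(Z-\Pi)\Pi+\Pi(Z-\Pi)\Pi^\perp
\]
and obtain $\|Z_{22}-\Pi_{22}\|_*\le\omega+2\sqrt{\omega\Tr\Pi_{22}}$. By (\ref{eq:block}), the matrix $F=B^TB-Z_{22}$ satisfies $\|F\|_*\le0.0151\,m/d$. We also have $\|F\|\le1$.

There are $md(d-1)$ ordered pairs $(u,v)$ at distance two on the second side of the graph, and $(B^TB)_{uv}=1/(4d^2)$ on each. Let $N$ be the indicator matrix of those with $Z_{uv}=0$, so that
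\[
\langle N,F\rangle\ge\frac{md(d-1)-c(Y')}{4d^2}.
\]
Closed walks of length $4d$ lift to closed walks in the $d$-regular tree, whose adjacency operator has norm at most $2\sqrt d$. Since $N\le A^TA$ componentwise, we get $\Tr N^{2d}\le m(4d)^{2d}$. The eigenvalues of $N$ larger than $8d$ in magnitude therefore have total magnitude at most $8d\,4^{-d}m$. Splitting the spectrum of $N$ at this level gives
\[
\langle N,F\rangle\le8d\,\|F\|_*+8d\,4^{-d}m\,\|F\|\le m/8 .
\]
The two bounds give $c(Y')\ge md(d-1)-md^2/2\ge md^2/4$. Hence $\hat c(Y)\ge nd^2/16$, while $n+\Gamma(Y)\le17n$.\qed

\subsection{On the boundary}
We use the following theorem of Petrank \cite{Pet}. For some $\gamma>0$, it is NP-hard to distinguish $3$-colorable graphs from graphs in which every $3$-coloring leaves at least a fraction $\gamma$ of the edges monochromatic. We amplify the gap with a product construction, as is standard for sparse solutions of linear systems (see \cite{ABSS}).

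\paragraph{Proof of Theorem \ref{th:tight}(c).}
Take a graph with $E\ge2$ edges, oriented arbitrarily. Consider vectors $x\in\reals^{6E}$ indexed by an edge $uv$ and an ordered pair of distinct colors $a,b$. Let $V_1$ be the subspace of those for which there are numbers $y_{u,a}$ and $\lambda$ with
\[
\sum_{b\ne a}x_{uv,a,b}=y_{u,a},\qquad\sum_{a\ne b}x_{uv,a,b}=y_{v,b},\qquad\sum_ay_{u,a}=\lambda
\]
for all edges, vertices and colors. It contains the vector of ones $\ones$. In the colorable case, the six permutations of a proper coloring split the coordinates into six classes of size $E$ whose indicators lie in $V_1$.

In the other case, let $x\in V_1$ have nonzero sum. Then $\lambda\ne0$, so every edge carries a nonzero coordinate. Give $u$ the color $a$ whenever $y_{u,a}$ is its only nonzero value, and color the other vertices arbitrarily. Every edge that carries exactly one nonzero coordinate is properly colored. Hence $x$ has at least $(1+\gamma)E$ nonzero coordinates.

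Fix an even $t\ge2$, and let $V=V_1^{\otimes t}$, $q=6^t$ and $m=qE^t$. In the colorable case, the $m$ coordinates split into $q$ classes of size $E^t$ whose indicators lie in $V$. In the other case, any $x\in V$ with nonzero sum has at least $(1+\gamma)^tE^t$ nonzero coordinates. To see this, view $x$ as a matrix with columns in $V_1$. Its vector of row sums lies in $V_1$ and has nonzero sum, and we apply induction to each row with nonzero sum.

Let $P$ be the orthogonal projection on $V^\perp$ and let $J$ be the $m\times qm$ matrix of ones. The rational matrix
\[
Y=\begin{pmatrix}P&J/(m\sqrt q)\\J^T/(m\sqrt q)&0\end{pmatrix}
\]
can be computed in polynomial time. It has size $n=(q+1)m\le m^2$, and it has norm one because $P\ones=0$.

In the colorable case, split the $qm$ columns into $q$ classes of size $m$. Draw $j$ uniformly modulo $q$. Replace the off-diagonal block of $Y$ by the matrix equal to $\sqrt q/m$ between row class $l$ and column class $l+j$, for all $l$, and to zero elsewhere. This block has mean $J/(m\sqrt q)$, norm one and columns in $V$. We thus get a decomposition with $c(Y')\le3m^2$, so $\Env(X)\le4m^2$.

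In the other case, let $Y'$ be any decomposition and let $W$ be its upper right block. If $v$ is a unit vector with $Yv=\pm v$, then $\pm v^TY'v$ is at most one and has mean one, so $Y'v=\pm v$. Applied to $V^\perp\times\{0\}$, this shows that the columns of $W$ lie in $V$. Applied to the two eigenvectors proportional to $(\ones,\pm\ones/\sqrt q)$, it shows that $W^T\ones=\ones/\sqrt q$. Each of the $qm$ columns therefore has at least $(1+\gamma)^tE^t$ nonzero coefficients, and $\Env(X)\ge2(1+\gamma)^tm^2$. The ratio $(1+\gamma)^t/2$ between the two cases exceeds any given constant when $t$ is large enough.\qed

\small
\begin{thebibliography}{99}\itemsep0ex
\bibitem{AKL} D. Achlioptas, Z. Karnin and E. Liberty, \emph{Near-optimal entrywise sampling for data matrices}, NIPS, 2013. arXiv:1311.4643.
\bibitem{AM} D. Achlioptas and F. McSherry, \emph{Fast computation of low-rank matrix approximations}, J. ACM, 54 (2007).
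\bibitem{AFS} A. Argyriou, R. Foygel and N. Srebro, \emph{Sparse prediction with the $k$-support norm}, NIPS, 2012.
\bibitem{ABSS} S. Arora, L. Babai, J. Stern and Z. Sweedyk, \emph{The hardness of approximate optima in lattices, codes, and systems of linear equations}, J. Comput. System Sci., 54 (1997).
\bibitem{BvH} A. S. Bandeira and R. van Handel, \emph{Sharp nonasymptotic bounds on the norm of random matrices with independent entries}, Ann. Probab., 44 (2016).
\bibitem{BLV} N. Bansal, A. Laddha and S. Vempala, \emph{A unified approach to discrepancy minimization}, APPROX/RANDOM, 2022.
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012).
\bibitem{BKKS} V. Braverman, R. Krauthgamer, A. Krishnan and S. Sapir, \emph{Near-optimal entrywise sampling of numerically sparse matrices}, COLT, 2021. arXiv:2011.01777.
\bibitem{CST} A. Chen, J. Shi and L. Trevisan, \emph{Cut sparsification of the clique beyond the Ramanujan bound: a separation of cut versus spectral sparsification}, SODA, 2022.
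\bibitem{ABE} A. d'Aspremont, O. Banerjee and L. El Ghaoui, \emph{First-order methods for sparse covariance selection}, SIAM J. Matrix Anal. Appl., 30 (2008). arXiv:math/0609812.
\bibitem{Dem} A. P. Dempster, \emph{Covariance selection}, Biometrics, 28 (1972).
\bibitem{Edm} J. Edmonds, \emph{Maximum matching and a polyhedron with $0,1$-vertices}, J. Res. Nat. Bur. Standards, 69B (1965).
\bibitem{ES} P. Erd\H{o}s and H. Sachs, \emph{Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl}, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg, 12 (1963).
\bibitem{FHB} M. Fazel, H. Hindi and S. Boyd, \emph{A rank minimization heuristic with application to minimum order system approximation}, American Control Conference, 2001.
\bibitem{FG} A. Frangioni and C. Gentile, \emph{Perspective cuts for a class of convex 0--1 mixed integer programs}, Math. Program., 106 (2006).
\bibitem{Hoo} S. Hoory, \emph{A lower bound on the spectral radius of the universal cover of a graph}, J. Combin. Theory Ser. B, 93 (2005).
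\bibitem{KLS} R. Kyng, K. Luh and Z. Song, \emph{Four deviations suffice for rank 1 matrices}, Adv. Math., 375 (2020).
\bibitem{LWZ} L. C. Lau, R. Wang and H. Zhou, \emph{Spectral sparsification by deterministic discrepancy walk}, SOSA, 2025.
\bibitem{Leh} F. Lehner, \emph{Computing norms of free operators with matrix coefficients}, Amer. J. Math., 121 (1999).
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, \emph{Interlacing families I: bipartite Ramanujan graphs of all degrees}, Ann. of Math., 182 (2015).
\bibitem{Pet} E. Petrank, \emph{The hardness of approximation: gap location}, Comput. Complexity, 4 (1994).
\bibitem{RR} V. Reis and T. Rothvoss, \emph{Linear size sparsifier and the geometry of the operator norm ball}, SODA, 2020.
\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{WLZ} R. Wang, L. C. Lau and H. Zhou, \emph{Derandomizing matrix concentration inequalities from free probability}, preprint, 2026.
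\bibitem{ZJH} Y. Zhou, R. Jin and S. C. H. Hoi, \emph{Exclusive lasso for multi-task feature selection}, AISTATS, 2010.
\end{thebibliography}
\end{document}
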